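\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\pa}{\mathit{pa}}
\newcommand{\one}{\mathbf{1}}

\title{A Dichotomy for Partial Transportability\\ and Causal Domain Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
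Partial transportability uses source data and a causal diagram to bound the risk of a
predictor in an unseen domain, and to select the predictor with the best worst-case risk.
This paper determines the causal diagrams over which these tasks always admit finite-sample
guarantees. They are exactly the diagrams in which every c-component has a confounder common
to all its members. Over such a diagram, the tight bound and the minimax classifier can be
learned with error $O(n^{-1/2})$. Over every other diagram, even with binary variables and
strictly positive sources, every estimator of the bound has worst-case error at least $1/2$
and every learner has worst-case regret at least $1/12$, at every sample size. The reason is
a universality theorem: as soon as two confounders overlap, every upper semicontinuous
semialgebraic function with values in $[0,1]$ is the worst-case risk of a fixed classifier
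along an affine family of source distributions. It follows that identified sets can be
disconnected, that tight bounds need not be expressible by radicals, and that distinguishing
worst-case risk $0$ from worst-case risk $1$ is $\exists\R$-hard on three binary variables.
Universality also holds for ordinary causal effects, given one positive observational
distribution on a fixed diagram with ten variables.
\end{abstract}

\section{Introduction}

A guarantee about a new domain is useful only if it can be obtained from the finite data at
hand. Causal assumptions are one way to link that domain to the domains where data were
collected. The theory of transportability states which mechanisms are shared, and decides when
a target quantity is determined by the source distributions \cite{pb11,lcb20}. When it is not,
one can still ask for the range of values that the assumptions allow. This question goes back
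to the linear programs of Balke and Pearl \cite{bp97}, which have since been extended to
polynomial programs for arbitrary diagrams over discrete variables \cite{ztb22,duarte24}.

Jalaldoust, Bellot and Bareinboim \cite{jbb24} brought these ideas to domain generalization
under the name \emph{partial transportability}. They bound the target risk of a classifier by
optimizing over canonical or neural causal models \cite{xia21}, and they use the bound to
search for the classifier with the best worst-case risk; see also \cite{jb26}. Their
guarantees concern the large sample limit. This leaves a basic question open. Given the
diagram and a desired accuracy, is there a sample size that suffices? The answer depends on
how the tight bound varies with the source distributions. That dependence is understood when
the problem is a linear program, and graphical conditions for this are known
\cite{sachs23,bellot26}. A nonlinear program, however, may still have a simple and stable
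value, so these conditions do not say what happens elsewhere.

In this paper we show that causal diagrams fall into two classes. In the first, tight bounds
are always Lipschitz functions of positive source distributions. In the second, they can be
any functions that real algebraic geometry does not rule out. The results are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Sections 2 \& 3.} We characterize the causal diagrams over which domain
generalization is always learnable (Thm.~\ref{thm:dichotomy}). The same criterion
characterizes uniform estimation, continuity and rationality of tight bounds, and connectedness
of identified sets. Its sufficiency follows from a canonical parameterization
(Prop.~\ref{prop:qm}).
\item \textbf{Section 4.} We prove that every diagram violating the criterion is universal
(Thm.~\ref{thm:universal}), which is the main technical result, and we deduce
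$\exists\R$-completeness for each such diagram (Corol.~\ref{cor:complexity}). We then extend
universality to causal effects given one observational distribution (Thm.~\ref{thm:single}),
and give a non-uniform guarantee that holds for all diagrams (Prop.~\ref{prop:pointwise}).
\end{itemize}
Earlier work is discussed further in Appendix~\ref{app:related}, and all proofs are in
Appendix~\ref{app:proofs}.

\paragraph{Preliminaries.}
The observed variables form a set $\V$ of size $d$. Each $V\in\V$ has a finite alphabet
$\Omega_V$, and $\Omega=\prod_V\Omega_V$. Binary variables take the values $\pm1$. The norm
$\|\cdot\|$ is the $\ell_1$ norm. A set is \emph{semialgebraic} if it is a Boolean combination
of finitely many polynomial inequalities, and a function is semialgebraic if its graph is.

\begin{definition}[Causal diagram and SCM]
A causal diagram $\G$ is a directed acyclic graph on $\V$ together with a family $\HH$ of
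\emph{confounded sets}. These sets cover $\V$, and none contains another. Each $H\in\HH$
carries a latent variable $U_H\sim\mathrm{unif}(0,1)$, and the latent variables are
independent. A structural causal model (SCM) over $\G$ assigns to each $V$ a measurable
mechanism $V\gets f_V(\pa_V,\mathbf U_V)$, where $\mathbf U_V=(U_H)_{H\ni V}$.
\hfill$\square$
\end{definition}

For a diagram drawn with bidirected edges, the convention of \cite{xia21,jbb24} corresponds to
taking the maximal bidirected cliques as $\HH$. The convention with one latent variable per
edge is also covered. Private noise needs no separate symbol, since a uniform variable splits
into countably many independent ones. As in those papers' parameterizations, a mechanism may
ignore some of its arguments. We fix a topological order $<$ on $\V$.

\section{Learning through Partial Transportability}

We consider source domains $1,\dots,K$ and a target domain $*$. They are related by pairwise
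discrepancy sets, as in \cite[Def.~2 and Thms.~1--2]{jbb24}.

\begin{definition}[Selection diagram]
A selection diagram over $\G$ consists of the alphabets, the number $K$, and sets
$\Delta_{ij}\subseteq\V$ for $i,j\in\{1,\dots,K,*\}$. A \emph{system} is a tuple of SCMs over
$\G$, one for each domain, such that $f_V^i=f_V^j$ whenever $V\notin\Delta_{ij}$.
\hfill$\square$
\end{definition}

A change in the law of a latent variable can be absorbed into the mechanisms that read it, so
nothing is lost by keeping the latent variables uniform in all domains.

For a tuple $\PP=(P^1,\dots,P^K)$ of source distributions, let $\T(\PP)$ be the set of target
distributions of the systems that entail $\PP$. This set is compact
(Lem.~\ref{lem:compact}). We call $\PP$ \emph{compatible} if $\T(\PP)\ne\emptyset$. For
$\gamma>0$, we write $\mathcal P_\gamma$ for the compatible tuples with $P^i(\vv)\ge\gamma$
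for all $i$ and $\vv$.

\begin{definition}[Tight bound and regret]
For $\psi:\Omega\to[0,1]$ and compatible $\PP$, the \emph{identified set} is
$\{\E_Q[\psi]:Q\in\T(\PP)\}$, and the \emph{tight bound} $q_\psi(\PP)$ is its maximum. A
\emph{prediction task} consists of a label $Y\in\V$, features
$\mathbf X\subseteq\V\setminus\{Y\}$, and a loss $\mathcal L$ with values in $[0,1]$. The
worst-case risk of a classifier $h:\Omega_{\mathbf X}\to\Omega_Y$ is
\[
R_\PP(h)=\max_{Q\in\T(\PP)}\E_Q[\mathcal L(Y,h(\mathbf X))],
\]
and its \emph{regret} is $R_\PP(h)-\min_{h'}R_\PP(h')$. \hfill$\square$
\end{definition}

Estimators and learners know the selection diagram and receive $n$ independent samples from
each source. They may be randomized and have unlimited computing power. Regret is measured
against the best guarantee available to someone who knows $\PP$ exactly, so it does not charge
the learner for the lack of target data.

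\begin{definition}[Quasi-Markovian diagram]
A causal diagram is quasi-Markovian if its confounded sets are pairwise disjoint.
\hfill$\square$
\end{definition}

\begin{example}[Overlapping confounders]
Under the clique convention, $\G$ is quasi-Markovian exactly when every c-component is a
bidirected clique. Diagrams without confounding qualify, as do the bow, instrumental and
front-door diagrams. The smallest diagram that does not is
$A\leftrightarrow B\leftrightarrow C$, whose confounded sets $\{A,B\}$ and $\{B,C\}$ overlap.
\hfill$\square$
\end{example}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
For a causal diagram $\G$ the following are equivalent. Conditions (b)--(f) are required for
every selection diagram over $\G$, every prediction task, every $\psi$ and every $\gamma>0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\G$ is quasi-Markovian.
\item Some learner has expected regret tending to $0$ uniformly on $\mathcal P_\gamma$.
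\item Some estimator of $q_\psi$ has expected absolute error tending to $0$ uniformly on
$\mathcal P_\gamma$.
\item $q_\psi$ is continuous on $\mathcal P_\gamma$.
\item The identified set is an interval for every $\PP\in\mathcal P_\gamma$.
\item $q_\psi(\PP)$ is rational whenever $\psi$ and $\PP\in\mathcal P_\gamma$ have rational
entries.
\end{enumerate}
If they hold, the regret in (b) and the error in (c) are $O(n^{-1/2})$. Otherwise each of
(b)--(f) fails with binary variables, the $0$--$1$ loss and $\gamma=2^{-d}/3$. In that case
there are selection diagrams on which, for every $n$, the supremum over $\mathcal P_\gamma$ of
the expected regret of any learner is at least $1/12$, and that of the expected error of any
estimator is at least $1/2$.
\end{theorem}

In words, the pattern of confounding alone decides learnability, and the directed edges play
no role. The constant $1/2$ is optimal, because it is the error of the estimator that ignores
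the data and reports $1/2$. In particular, the large-sample guarantees of \cite{jbb24} have no
uniform finite-sample version for general diagrams, whichever algorithm is used.

\section{Canonical Models for Quasi-Markovian Diagrams}

When the confounded sets are disjoint, the latent variable of $H$ can be replaced by a list of
the response functions of all members of $H$ in all domains. Let $\mathcal R_H$ be the finite
set of lists $(r_V^i)$, indexed by $V\in H$ and $i\in\{1,\dots,K,*\}$, of functions
$r_V^i:\Omega_{\pa_V}\to\Omega_V$ with $r_V^i=r_V^j$ for $V\notin\Delta_{ij}$. For a
distribution $\mu$ on $\mathcal R_H$, put
\[
Q_H^i(\vv;\mu)=\mu\{r:\ r_V^i(\pa_V)=v_V\text{ for all }V\in H\},
\]
where $\pa_V$ is read from $\vv$. For positive $\PP$, let $\mathcal C_H(\PP)$ be the polytope
of distributions $\mu$ with
\begin{equation}\label{eq:polytope}
Q_H^i(\vv;\mu)=\prod_{V\in H}P^i(v_V\mid\vv_{<V})
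\qquad\text{for all }\vv\in\Omega\text{ and }1\le i\le K.
\end{equation}

\begin{proposition}[Stability]\label{prop:qm}
If $\G$ is quasi-Markovian and $\PP$ is positive, then
\[
\T(\PP)=\Big\{\prod_{H\in\HH}Q_H^*(\,\cdot\,;\mu_H):\ \mu_H\in\mathcal C_H(\PP)
\text{ for all }H\Big\}.
\]
Moreover, there is a constant $L$, depending only on the selection diagram and $\gamma$, such
that $|q_\psi(\PP)-q_\psi(\PP')|\le L\|\PP-\PP'\|$ for all $\psi$ and all
$\PP,\PP'\in\mathcal P_\gamma$.
\end{proposition}

This parameterization is the multi-domain form of a known one \cite{zac20,si23}. It yields the
easier direction of Thm.~\ref{thm:dichotomy}. The next section proves the converse.

\section{Universality for Overlapping Confounders}

The following example shows how source data can impose an exact nonlinear equation on
quantities that no source reveals.

\begin{example}[A hidden product]\label{ex:product}
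Consider $A\leftrightarrow B\leftrightarrow C$ with binary variables and no directed edges.
Let $A$ have two mechanisms $a,a'$, let $C$ have $c,c'$, and let $B$ have $s_+,s_-$. Each
mechanism is a random sign. Put $w=ac$ and $w'=a'c'$. Four sources use the mechanisms
$(a,s_\pm,c)$ and $(a',s_\pm,c')$, and report
\[
\E[s_+w]=\E[s_+w']=\tfrac{1+\theta}2,\qquad \E[s_-w]=-\E[s_-w']=\tfrac{1-\theta}2 .
\]
Since $|w\pm w'|=1\pm ww'$, we obtain
\begin{equation}\label{eq:chsh}
1\pm\theta=\E[s_\pm(w\pm w')]\le\E|w\pm w'|=1\pm\E[ww'].
\end{equation}
Hence $\E[ww']=\theta$. The mechanisms of $A$ are independent of those of $C$, so
$\E[aa']\cdot\E[cc']=\theta$. Neither factor is observed, because no domain uses two
mechanisms for one variable. \hfill$\square$
\end{example}

The same device can force four mechanisms to sum to zero, which imposes a linear equation on
their correlations with a fifth. These two kinds of equation suffice to encode every
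polynomial system. The main remaining difficulty is that, in a general diagram, directed edges
and other confounders can destroy the independence used in the example. Positivity prevents us
from switching the other variables off. We remove their influence with additional sources.

For $S\subseteq[0,1]^m\times[0,1]$, write $S_t=\{r:(t,r)\in S\}$. We allow $m=0$.

\begin{theorem}[Universality]\label{thm:universal}
Suppose that $\G$ is not quasi-Markovian. There are variables $X<Y$ with the following
property, where $\mathbf Z$ denotes the set of variables preceding $Y$. For every compact
semialgebraic $S\subseteq[0,1]^m\times[0,1]$ there are a selection diagram over $\G$ with
binary variables and an affine family $(\PP_t)_{t\in[0,1]^m}$ of source tuples, with all
probabilities at least $2^{-d}/3$, such that for every $t$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item for each $r\in S_t$, the distribution $Q_r(\vv)=2^{-d}(1+(1-2r)v_Xv_Y)$ lies in
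$\T(\PP_t)$;
\item under each $Q\in\T(\PP_t)$, $\mathbf Z$ is uniform and
$Q(Y\ne X\mid\mathbf z)\in S_t$ for every $\mathbf z$.
\end{enumerate}
Consequently, $\PP_t$ is compatible exactly when $S_t\neq\emptyset$, and the tight lower and
upper bounds on the $0$--$1$ risk of the classifier $h=X$ are then $\min S_t$ and $\max S_t$.
If $S$ is a finite union of sets defined by non-strict polynomial inequalities with rational
coefficients, the family has rational coefficients.
\end{theorem}

In words, the identified set of an error rate can be any compact semialgebraic set, and it can
move with the data in any semialgebraic way that has a closed graph. No rescaling of the risk
is needed. Taking $S=\{(t,r):0\le r\le f(t)\}$ shows that every upper semicontinuous
semialgebraic $f:[0,1]^m\to[0,1]$ is a tight bound along an affine family of compatible
sources. By Lem.~\ref{lem:compact}, no other function is.

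\subsection{Formulas, Computation and Noise}

Fix $\G$. The \emph{bounding problem} takes as input a selection diagram over $\G$, positive
rational tables $\PP$, a rational table $\psi$ and a rational threshold. It asks whether
$\E_Q[\psi]$ is at least the threshold for some $Q\in\T(\PP)$. Recall that
$\exists\R\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the
solvability of polynomial systems over the reals.

\begin{corollary}[Complexity]\label{cor:complexity}
If $\G$ is quasi-Markovian, the bounding problem is in $\mathrm{NP}$. Otherwise it is
$\exists\R$-complete. It is then hard even for binary variables, under the promise that the
sources are compatible and that the worst-case $0$--$1$ risk of $h=X$ is either $0$ or $1$.
\end{corollary}

Thus any additive approximation better than the trivial $1/2$ is $\exists\R$-hard, already on
$A\leftrightarrow B\leftrightarrow C$. The next result rules out formulas in radicals. It also
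shows that the jumps are not removed by adding a little noise to every mechanism.

\begin{corollary}[Radicals and noise]\label{cor:noise}
Suppose that $\G$ is not quasi-Markovian.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For some positive rational sources, the worst-case $0$--$1$ risk of $h=X$ is not
expressible by radicals.
\item There is an affine family $(\PP_t)_{t\in[0,1]}$ with the following property. Let
$\PP_t^\delta$ result from flipping each variable independently with probability $\delta$.
For all sufficiently small $\delta\ge0$, every $\PP_t^\delta$ is compatible, and the
worst-case $0$--$1$ risk of $h=X$ given $\PP_t^\delta$ is a discontinuous function of $t$.
\end{enumerate}
\end{corollary}

\subsection{Causal Effects from a Single Source}

Thm.~\ref{thm:universal} uses many sources. On one fixed diagram they can be merged into a
single positive distribution. Let $\G_0$ have the variables
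$A,B,C,F,N,I_A,I_B,I_C,I_F,I_N$. Its directed edges are
\[
I_V\to V\ \ (V\in\{A,B,C,F,N\}),\qquad I_A,I_B,I_C\to F,\qquad F\to B .
\]
Its confounded sets are $\{A,B,F\}$, $\{B,C,F\}$, $\{F,N\}$ and the singletons $\{I_V\}$.
These are the maximal cliques of the associated bidirected graph.

\begin{theorem}[Universality of partial identification]\label{thm:single}
For every compact semialgebraic $S\subseteq[0,1]^m\times(0,1)$ there are alphabets, values
$i_A,i_B$, and an affine family $(P_t)_{t\in[0,1]^m}$ of positive distributions such that the
set of values of
\[
P\big(A\ne B\mid \mathrm{do}(F=1,\,I_A=i_A,\,I_B=i_B)\big)
\]
over all SCMs over $\G_0$ that entail $P_t$ is exactly $S_t$.
\end{theorem}

Disconnected identified sets and discontinuous bounds therefore occur in the classical setting
of \cite{ztb22,duarte24}. The theorem also applies to transportability with $K=1$. Take
$\Delta_{1*}=\{F,I_A,I_B\}$ and $\psi=\one\{F=1,I_A=i_A,I_B=i_B,A\ne B\}$. The expectation of
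$\psi$ is largest when the three free mechanisms are the indicated constants, so
$q_\psi(P_t)=\max S_t$ whenever $S_t\ne\emptyset$.

\subsection{A Guarantee for All Diagrams}

Finite-sample validity and pointwise consistency remain possible if the source constraints are
relaxed. Let $\PP_n$ be the empirical tuple and $\delta_n=\sqrt{(\log n)/n}$. Let $\T_n$ be
the union of the sets $\T(\PP')$ over all $\PP'$ with $\|\PP'-\PP_n\|_\infty\le\delta_n$.

\begin{proposition}[Pointwise guarantee]\label{prop:pointwise}
For every selection diagram and every compatible $\PP$ there are $c,\alpha>0$ such that, with
probability at least $1-2K|\Omega|/n^2$,
\[
q_\psi(\PP)\ \le\ \max_{Q\in\T_n}\E_Q[\psi]\ \le\ q_\psi(\PP)+c\,\delta_n^\alpha
\qquad\text{for all }\psi .
\]
On this event, a classifier minimizing the maximal risk over $\T_n$ has regret at most
$c\,\delta_n^\alpha$.
\end{proposition}

The constants depend on the unknown $\PP$. By Thm.~\ref{thm:dichotomy}, this dependence cannot
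be removed in general.

\section{Conclusion}

One graphical condition separates the causal diagrams over which partial transportability is
always stable and learnable from those over which it can encode arbitrary polynomial systems.
When confounders overlap, valid bounds are still available. A uniform guarantee that they are
nearly tight, or that the selected classifier is nearly minimax, requires more than positivity
and knowledge of the diagram. Two ways to obtain one are to restrict the pattern of shifts, or
to merge the overlapping confounded sets and accept the possibly wider bounds of the resulting
quasi-Markovian diagram.

\appendix

\section{Extended Related Work}\label{app:related}

\paragraph{Structure of tight bounds.}
Sachs et al.\ \cite{sachs23} give sufficient conditions for tight bounds to be the value of a
linear program. Bellot \cite{bellot26} gives a criterion for observational data when each
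c-component has at most two confounders. The polytope description of quasi-Markovian models is
due to Zaffalon et al.\ \cite{zac20} and was developed in \cite{si23}. NP-hardness of bounding,
with the diagram as part of the input, is shown in \cite{zaffalon24}. Our negative results
concern the bound itself, so they apply to every way of formulating the optimization problem.

\paragraph{Instability.}
Uniform consistency is known to fail for causal effects with continuous covariates \cite{rr97}
and when the diagram is unknown \cite{rssw03}. Tan et al.\ \cite{tbs24} show that neural
partial identification with continuous variables can be inconsistent without regularization.
In Thm.~\ref{thm:dichotomy} the diagram is known, the variables are binary, and the sources are
bounded away from zero.

\paragraph{Techniques.}
With several mechanisms per variable, $A\leftrightarrow B\leftrightarrow C$ is the bilocal
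scenario of \cite{brgp12}, whose correlations are known to form a non-convex set.
Eq.~\eqref{eq:chsh} is the equality case of the CHSH inequality \cite{chsh69}. The calibration
step uses an argument of the same type as Pearl's instrumental inequality \cite{pearl95}. The
use of perfect agreement to locate a variable on one latent source appears in \cite{fritz12}.
Universality theorems go back to Mn\"ev \cite{mnev88}, and the idea of replacing multiplication
by inversion is from \cite{aam22}.

\section{Proofs}\label{app:proofs}

The first lemma is the argument of Rosset, Gisin and Wolfe \cite{rgw18}, applied to all domains
at once.

\begin{lemma}\label{lem:compact}
For any selection diagram, the set $\mathcal J=\{(\PP,Q):Q\in\T(\PP)\}$ is compact and
semialgebraic. Each of its points is realized with latent variables that take at most
$(K+1)|\Omega|+1$ values. In particular, $q_\psi$ is semialgebraic and upper semicontinuous.
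\end{lemma}

\begin{proof}
The vector $(\PP,Q)\in\R^{(K+1)|\Omega|}$ is the mean of its conditional version given $U_H$.
The mean of a bounded random vector lies in the convex hull of its range. By Carath\'eodory's
theorem we may thus replace $U_H$ by a variable with at most $(K+1)|\Omega|+1$ values. Do this
for each $H$ in turn. There are then finitely many choices of mechanisms, and for each choice
$(\PP,Q)$ is a polynomial in the latent probabilities. So $\mathcal J$ is a finite union of
polynomial images of products of simplices. The claims follow from compactness and the
Tarski--Seidenberg theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:qm}}

In a system, $U_H$ determines the list $(f_V^i(\cdot,U_H))\in\mathcal R_H$. Let $\mu_H$ be its
law. These lists are independent for different $H$, and every choice of laws $(\mu_H)$ arises
from a system. For each domain $i$ and variable $V$,
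\[
P^i(\vv_{\le V})=\prod_H\mu_H\{r_W^i(\pa_W)=v_W\text{ for all }W\in H\text{ with }W\le V\}.
\]
In passing from $\vv_{<V}$ to $\vv_{\le V}$, only the factor with $H\ni V$ changes. For
positive $P^i$, the product of $P^i(v_V\mid\vv_{<V})$ over $V\in H$ therefore telescopes to
$Q_H^i(\vv;\mu_H)$, as in \cite{tp02}. This proves \eqref{eq:polytope}. Conversely, multiplying
\eqref{eq:polytope} over $H$ shows that the system entails $\PP$. The formula for $\T(\PP)$
follows.

Write $\mathcal C_H(\PP)=\{\mu\ge0:M_H\mu=b_H(\PP)\}$. The matrix $M_H$ does not depend on
$\PP$, and $b_H$ is Lipschitz on $\mathcal P_\gamma$. Hoffman's theorem \cite{hoffman52} gives
a constant $c_H$ such that every $\mu\ge0$ is within $c_H\|M_H\mu-b\|$ of
$\{\mu'\ge0:M_H\mu'=b\}$, whenever this set is nonempty. So $\mathcal C_H$ is Lipschitz on
$\mathcal P_\gamma$ in the Hausdorff distance. The target distribution is multilinear in
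$(\mu_H)$, hence Lipschitz on the product of simplices. Thus $\T$ is Lipschitz in the Hausdorff
distance, which gives the claim for all $\psi$ at once. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

All variables in this subsection are binary. A \emph{design} gives each variable a finite set
of \emph{labels}, lets each domain choose one label per variable, and prescribes a distribution
for each source. We let $\Delta_{ij}$ be the set of variables whose labels differ in domains
$i$ and $j$. A system is then a choice of one mechanism per label. It \emph{matches} the design
if it entails the prescribed distributions.

A system is \emph{plain} if its mechanisms ignore their observed parents. In a plain system,
a label of $V$ is a random sign that is a function of $\mathbf U_V$. We use the same symbol for
the label and the sign.

A \emph{frame} is a quadruple of random signs with sum zero almost surely. A \emph{uniform
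frame} is uniform on the six such sign vectors. Its coordinates have mean zero, pairwise
correlation $-1/3$, and pairwise probability of disagreement $2/3$. Conversely,
\begin{equation}\label{eq:frame}
\E[x_ix_j]=-\tfrac13\text{ for all }i<j
\quad\Longrightarrow\quad \E[(x_1+x_2+x_3+x_4)^2]=4-\tfrac{12}3=0 .
\end{equation}

The proof has five steps. The first reduces arbitrary systems to plain ones, and the second
puts $S$ in a normal form. The third and fourth encode this form in plain systems, and the
last computes the target distribution.

\subsubsection*{Step 1: removing the directed edges}

Given a system and $\vv\in\Omega$, define the \emph{system frozen at $\vv$} as follows. A label
$x$ of $V$ with mechanism $f_x$ becomes the sign $x[\vv]=f_x(\pa_V,\mathbf U_V)$, where $\pa_V$
is read from $\vv$. This is a plain system. In a domain with labels $(x_W)$, induction along
the order gives the equality of events
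\begin{equation}\label{eq:freeze}
\{W=v_W\text{ for all }W\le V\}=\{x_W[\vv]=v_W\text{ for all }W\le V\}.
\end{equation}

\begin{lemma}[Calibration]\label{lem:calibration}
Every design whose prescribed probabilities are at least $2^{-d}/3$ can be enlarged by new
labels and sources, keeping this lower bound, so that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item every plain system matching the original design extends, with the same joint law of the
old labels, to a plain system matching the enlarged design;
\item if a system matches the enlarged design, then for every $\vv$ the system frozen at $\vv$
matches the original design.
\end{enumerate}
The new distributions are rational affine functions of the old ones. The number of sources
grows by a factor bounded in terms of $d$.
\end{lemma}

\begin{proof}
Give each $V$ four new \emph{calibration labels} $k_1^V,\dots,k_4^V$. Call $V$
\emph{isolated} if $\{V\}\in\HH$. For every other $V$, fix a \emph{partner} $V'\ne V$ that
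shares a confounded set with $V$, and give $V'$ new labels $s_{ij}^V$ for $1\le i<j\le4$. Add
the following sources.
\begin{itemize}[leftmargin=3em]
\item[(C1)] For each old source with distribution $P$, each $\mathbf W\subseteq\V$, and each
choice of calibration labels outside $\mathbf W$, add a source that keeps the old labels on
$\mathbf W$. Its distribution is $2^{-(d-|\mathbf W|)}P(\vv_{\mathbf W})$.
\item[(C2)] For each non-isolated $V$, each $i<j$, and each choice of calibration labels
outside $\{V,V'\}$, add two sources in which $V'$ has label $s_{ij}^V$. In the first, $V$ has
label $k_i^V$ and the distribution is $2^{-d}(1+\frac23v_Vv_{V'})$. In the second, $V$ has
label $k_j^V$ and the distribution is $2^{-d}(1-\frac23v_Vv_{V'})$.
\end{itemize}

(a) Use fresh, independent parts of the latent variables. Let $(k_i^V)_{i\le4}$ be a uniform
frame, independently for each $V$. Draw it from a latent variable shared with $V'$, or from
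$U_{\{V\}}$ if $V$ is isolated. Let $s_{ij}^V$ equal $k_i^V$ when $k_i^V\ne k_j^V$, and a fresh
fair sign otherwise. All new signs have mean zero, and
$\E[s_{ij}^Vk_i^V]=-\E[s_{ij}^Vk_j^V]=2/3$. This gives the distributions in (C1) and (C2).

(b) Fix $\vv$. Put $e_i^V=\one\{k_i^V[\vv]=v_V\}$ and $\chi_V=\frac12\sum_{i=1}^4e_i^V$. We
claim that
\begin{equation}\label{eq:claim}
\chi_V=1\text{ almost surely if $V$ is not isolated},\qquad
\E[\chi_V]=1\text{ if $V$ is isolated}.
\end{equation}
Once \eqref{eq:claim} is known for a variable $W$, we can \emph{sum out} $W$. Consider the
expectation of a product with a factor $e_i^W$. Suppose the other factors do not depend on $i$,
nor on $U_{\{W\}}$ if $W$ is isolated. Then half the sum over $i$ equals the expectation with
that factor deleted. In each use below, the value prescribed for the expectation does not
depend on $i$, so deleting the factor doubles that value.

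We prove \eqref{eq:claim} by induction. Let $V$ be the $l$-th variable. By \eqref{eq:freeze}
and (C1) with $\mathbf W=\emptyset$, we have $\E[\prod_{W\le V}e^W_{i_W}]=2^{-l}$ for all
indices $i_W$. Summing out all $W<V$ gives $\E[e_i^V]=1/2$. This settles the isolated case.
Now let $V$ have a partner, and fix $i<j$. We find a random sign $\zeta$ with
\begin{equation}\label{eq:zeta}
\big|\E[(e_i^V-e_j^V)\,\zeta]\big|=\tfrac23 .
\end{equation}

\emph{Case $V'>V$.} Use the sources (C2) in which all variables after $V$, other than $V'$,
have their first calibration label. Evaluate the mechanisms of the variables after $V$
recursively, starting from the values $\vv_{\le V}$. Let $\zeta$ be the resulting value of
$V'$. It depends neither on the labels of the variables up to $V$ nor on the latent variables
of the isolated ones among them. On the event \eqref{eq:freeze} we have $V'=\zeta$. Hence
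\[
\E\Big[\zeta\,e_i^V\prod_{W<V}e^W_{i_W}\Big]=\tfrac23\,2^{-l}v_V ,
\]
and the same holds with $e_j^V$ and the opposite sign. Summing out all $W<V$ gives
$\E[\zeta e_i^V]=v_V/3=-\E[\zeta e_j^V]$.

\emph{Case $V'<V$.} Let $\zeta=v_{V'}\,s_{ij}^V[\vv]$, so that $(1+\zeta)/2$ is the indicator
of $s_{ij}^V[\vv]=v_{V'}$. Take the probability of \eqref{eq:freeze} in the sources (C2), and
sum out all $W<V$ other than $V'$. This gives
\[
\E\big[e_i^V\tfrac{1+\zeta}2\big]=\tfrac14\big(1+\tfrac23v_Vv_{V'}\big),\qquad
\E\big[e_j^V\tfrac{1+\zeta}2\big]=\tfrac14\big(1-\tfrac23v_Vv_{V'}\big).
\]
Since $\E[e_i^V]=\E[e_j^V]$, subtracting gives \eqref{eq:zeta}.

By \eqref{eq:zeta}, $\Pr[e_i^V\ne e_j^V]\ge2/3$ for all six pairs. The expected number of
unequal pairs is thus at least $4$. If exactly $u$ of the four indicators equal $1$, this
number is $u(4-u)\le4$, with equality only for $u=2$. So $u=2$ almost surely, which proves
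\eqref{eq:claim}.

Finally, take an old source with labels $(x_W)$ and distribution $P$. Apply \eqref{eq:freeze}
to the last variable in the sources (C1), and sum out all variables outside $\mathbf W$. We get
\[
\Pr\big[x_W[\vv]=v_W\text{ for all }W\in\mathbf W\big]=P(\vv_{\mathbf W})
\qquad\text{for every }\mathbf W\subseteq\V .
\]
The variables are binary, so these numbers determine the joint law by inclusion--exclusion.
Hence $(x_W[\vv])_W$ has law $P$.
\end{proof}

\subsubsection*{Step 2: a normal form for semialgebraic sets}

A \emph{reciprocal system} with parameter $t\in[0,1]^m$ has finitely many nonzero real unknowns
$\xi_1,\xi_2,\dots$ and finitely many equations of the forms
\[
\xi_j=g(t),\qquad\sum_{i=1}^4\lambda_i\,\xi_{j_i}=0,\qquad\sum_{i=1}^4\lambda_i/\xi_{j_i}=0 .
\]
Here $g$ is affine, and the $\lambda_i$ are real constants that may be zero. We call these
equations \emph{pins}, \emph{linear equations} and \emph{reciprocal equations}.

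\begin{lemma}\label{lem:normal}
For every compact semialgebraic $S'\subseteq[0,1]^m\times(\R\setminus\{0\})^3$ there are a
reciprocal system and $\Lambda\ge1$ with the following properties. Every solution with
parameter $t$ satisfies $(t,\xi_1,\xi_2,\xi_3)\in S'$. Every point of $S'$ arises in this way
from a solution with $1/\Lambda\le|\xi_j|\le\Lambda$ for all $j$.
\end{lemma}

\begin{proof}
A closed semialgebraic set is a finite union of sets defined by non-strict polynomial
inequalities \cite[Thm.~2.7.2]{bcr98}. Write
$S'=\bigcup_a\bigcap_b\{g_{ab}(t,\tau)\ge0\}$, where $\tau=(\tau_1,\tau_2,\tau_3)$. Then $S'$
is the projection of the zero set of $\prod_a\sum_b(g_{ab}-y_{ab}^2)^2$. By compactness, the
witnesses $y_{ab}$ can be chosen uniformly bounded. Introduce an unknown for each intermediate
result in the evaluation of this polynomial, and use $4zz'=(z+z')^2-(z-z')^2$. This describes
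$S'$ as a projection of the solution set of \emph{elementary equations}
\[
z=g(t),\qquad z=\alpha z'+\beta z'',\qquad z=(z')^2 .
\]
Choose an integer $M\ge2$ such that each point of $S'$ has a solution with all $|z|\le M-1$.

Represent each unknown $z$ by $\xi_z=z+M$, and add an unknown $\xi_\circ$ pinned to $1$. The
first type of equation becomes a pin. The second becomes
$\xi_z-\alpha\xi_{z'}-\beta\xi_{z''}+M(\alpha+\beta-1)\xi_\circ=0$. For the third, add two
unknowns $\eta,\eta'$ and the equations
\[
\eta+\xi_{z'}-2M\xi_\circ=0,\qquad
\frac1\eta+\frac1{\xi_{z'}}-\frac{2M}{\eta'}=0,\qquad
\eta'+\xi_z-(M^2+M)\xi_\circ=0 .
\]
These say in turn that $\eta=M-z'$, that $\eta'=M^2-(z')^2$, and that $z=(z')^2$. Lastly, add
$\xi_1,\xi_2,\xi_3$ with $\xi_i-\xi_{\tau_i}+M\xi_\circ=0$, so that $\xi_i=\tau_i$.

Every solution of the reciprocal system gives a solution of the elementary equations.
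Conversely, an elementary solution with all $|z|\le M-1$ gives values in $[1,M^2]$ to all
unknowns other than $\xi_1,\xi_2,\xi_3$. Those three are bounded and bounded away from zero,
since $S'$ is compact.
\end{proof}

Let $D$ be the compact set of $\tau\in\R^3$ with $|\tau_i|\ge1/30$ for all $i$ and
$|\tau_i+\tau_j|\le2/3$ for all $i\ne j$. Every $\sigma\in[-1,1]$ is the coordinate sum of a
point of $D$. Take $(\sigma/3,\sigma/3,\sigma/3)$ if $|\sigma|\ge1/10$, and
$(\sigma+2/5,-1/5,-1/5)$ otherwise. Put $r(\tau)=(1+\tau_1+\tau_2+\tau_3)/2$, and apply
Lem.~\ref{lem:normal} to
\[
S'=\{(t,\tau):\ \tau\in D,\ (t,r(\tau))\in S\}.
\]
Below we use only that $S'\subseteq[0,1]^m\times D$ and that $(t,\tau)\mapsto(t,r(\tau))$ maps
$S'$ onto $S$.

\subsubsection*{Step 3: the design}

Choose distinct $H_1,H_2\in\HH$ that intersect. Choose $A\in H_1\setminus H_2$,
$B\in H_1\cap H_2$ and $C\in H_2\setminus H_1$. Let $X<Y$ be the first two members of $H_1$.
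They may coincide with $A$ or $B$.

Give each variable a \emph{default} label. Let $x_1,\dots,x_k$ be labels of distinct variables
$V_1,\dots,V_k$, with $k\ge2$, and let $|\beta|\le2/3$. We write
$\langle x_1\cdots x_k\rangle=\beta$ for the source that uses these labels, uses defaults
elsewhere, and has distribution $2^{-d}(1+\beta v_{V_1}\cdots v_{V_k})$.

Let $w,w'$ be two labels of $A$, or two labels of $C$, or two products of a label of $A$ with a
label of $C$. For $|\theta|\le1/3$, the \emph{test} $[w\cdot w'=\theta]$ consists of two new
labels $s_+,s_-$ of $B$ and the four sources
\[
\langle s_+w\rangle=\tfrac{1+\theta}2,\quad\langle s_+w'\rangle=\tfrac{1+\theta}2,\quad
\langle s_-w\rangle=\tfrac{1-\theta}2,\quad\langle s_-w'\rangle=-\tfrac{1-\theta}2 .
\]
By \eqref{eq:chsh}, a plain system matching these sources has $\E[ww']=\theta$. The \emph{frame
test} on four labels of $A$, or of $C$, consists of the six tests $[x_i\cdot x_j=-1/3]$. By
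\eqref{eq:frame}, it forces the labels to form a frame.

Choose a rational $\varepsilon>0$ with $\varepsilon\Lambda\max(1,|\lambda|)\le1/3$ for every
coefficient $\lambda$ of the reciprocal system, and $\varepsilon|g(t)|\le1/3$ for every pin and
every $t\in[0,1]^m$. The design has the following parts.
\begin{itemize}[leftmargin=3em]
\item[(D0)] One source uses only default labels and has the uniform distribution.
\item[(D1)] For each unknown $\xi_j$, add labels $a_j,a_j'$ of $A$, labels $c_j,c_j'$ of $C$,
and the test $[a_jc_j\cdot a_j'c_j'=\varepsilon^2]$. For each pin $\xi_j=g(t)$, add
$[a_j\cdot a_j'=\varepsilon g(t)]$.
\item[(D2)] For each linear equation, add new labels $p_0,\dots,p_4$ of $A$, the frame test on
$p_1,\dots,p_4$, and $[p_0c_{j_i}\cdot p_ic'_{j_i}=\varepsilon^2\lambda_i]$ for $1\le i\le4$.
For each reciprocal equation, add new labels $p_0,\dots,p_4$ of $C$, the frame test on
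$p_1,\dots,p_4$, and $[a_{j_i}p_0\cdot a'_{j_i}p_i=\varepsilon^2\lambda_i]$ for $1\le i\le4$.
\item[(D3)] Add labels $o_0,\dots,o_4$ of $A$, the frame test on $o_1,\dots,o_4$, and
$[o_0c_i\cdot o_ic_i'=\varepsilon]$ for $1\le i\le3$.
\item[(D4)] For each label $x$ of $A$ introduced in (D1)--(D3), add new labels $x^1,x^2,x^3$ of
$A$ and the frame test on $x,x^1,x^2,x^3$. For each $W\in H_1\setminus\{A\}$, add a label $x^W$
of $W$ and the sources $\langle x^Wx^i\rangle=-1/3$ for $1\le i\le3$. Put $x^A=x$. Do the same
with $C,H_2$ in place of $A,H_1$.
\end{itemize}
The target domain uses $o_0^X$ for $X$, $o_4^Y$ for $Y$, and defaults elsewhere. All prescribed
probabilities are at least $2^{-d}/3$ and are affine in $t$.

\subsubsection*{Step 4: the plain systems that match the design}

\begin{lemma}[Soundness]\label{lem:sound}
In every plain system matching the design, $o_0^X$ and $o_4^Y$ have mean zero, are almost
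surely functions of $U_{H_1}$, and satisfy $\Pr[o_0^X\ne o_4^Y]\in S_t$.
\end{lemma}

\begin{proof}
Let $x$ be a label of $A$ from (D1)--(D3). By (D4) and \eqref{eq:frame}, both
$(x,x^1,x^2,x^3)$ and $(x^W,x^1,x^2,x^3)$ are frames. So $x^W=x$ almost surely for all
$W\in H_1$. For each $H\ne H_1$ there is some $W\in H_1\setminus H$, and $x^W$ does not read
$U_H$. Thus redrawing $U_H$ almost surely leaves $x$ unchanged. Redrawing these latent
variables one after another shows that $x$ is almost surely a function of $U_{H_1}$. Likewise,
the labels of $C$ from (D1)--(D2) are functions of $U_{H_2}$. The two families of labels are
therefore independent, and the expectation fixed by each test in (D1)--(D3) factors.

Put $\xi_j=\E[a_ja_j']/\varepsilon$. By (D1), $\xi_j\ne0$, $\E[c_jc_j']=\varepsilon/\xi_j$, and
all pins hold. For a linear equation, (D2) gives $\E[p_0p_i]=\varepsilon\lambda_i\xi_{j_i}$.
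For a reciprocal equation, it gives $\E[p_0p_i]=\varepsilon\lambda_i/\xi_{j_i}$. In both cases
these four numbers sum to zero, because $p_1+\dots+p_4=0$. So $\xi$ solves the reciprocal
system.

By (D3), $\E[o_0o_i]=\xi_i$ for $1\le i\le3$, and so $\E[o_0o_4]=-(\xi_1+\xi_2+\xi_3)$. Hence
$\Pr[o_0\ne o_4]=r(\xi_1,\xi_2,\xi_3)\in S_t$. Both signs have mean zero, since each occurs in
a source whose one-variable marginals are uniform.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
For every $r\in S_t$, some plain system matches the design and has target distribution $Q_r$.
\end{lemma}

\begin{proof}
We first describe a building block. Suppose that $\rho_1+\dots+\rho_4=0$ and
$|\rho_i+\rho_j|\le2/3$ for $i\ne j$. Let $(p_1,\dots,p_4)$ be a uniform frame. If $p_i=p_j=1$
with $i\neq j$, then $\sum_k\rho_kp_k=2(\rho_i+\rho_j)$. So we can draw a sign $p_0$ with
conditional mean $\frac34\sum_k\rho_kp_k\in[-1,1]$. It satisfies
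\[
\E[p_0p_i]=\tfrac34\Big(\rho_i-\tfrac13\sum_{k\ne i}\rho_k\Big)=\rho_i .
\]
The law of $(p_0,\dots,p_4)$ is invariant under negating all five signs.

Take a solution $\xi$ with $1/\Lambda\le|\xi_j|\le\Lambda$ and $r(\xi_1,\xi_2,\xi_3)=r$. Draw
the following blocks independently, using $U_{H_1}$ for labels of $A$ and $U_{H_2}$ for labels
of $C$.
\begin{itemize}[itemsep=0pt]
\item The pairs $(a_j,a_j')$ and $(c_j,c_j')$ are fair signs with correlations
$\varepsilon\xi_j$ and $\varepsilon/\xi_j$.
\item Each quintuple in (D2) is a building block, with $\rho_i=\varepsilon\lambda_i\xi_{j_i}$
for a linear equation and $\rho_i=\varepsilon\lambda_i/\xi_{j_i}$ for a reciprocal one. Here
$|\rho_i|\le1/3$.
\item The quintuple in (D3) is a building block with
$\rho=(\xi_1,\xi_2,\xi_3,-\xi_1-\xi_2-\xi_3)$. This is allowed because
$(\xi_1,\xi_2,\xi_3)\in D$.
\end{itemize}
In (D4), draw $(x^1,x^2,x^3)$ uniformly among the sign vectors with sum $-x$, from the same
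latent variable as $x$, and put $x^W=x$. Call the signs drawn so far from $U_{H_1}$ the
\emph{$A$-side}, and those drawn from $U_{H_2}$ the \emph{$C$-side}. The sides are independent,
and the law of each is invariant under negating all of its signs. Every test
$[w\cdot w'=\theta]$ has $\E[ww']=\theta$.

The variable $B$ reads both latent variables. For each test, let $s_\pm=w$ on the event
$w=\pm w'$, and let $s_\pm$ be a fresh fair sign otherwise. Given the two sides, $s_\pm$ has
mean $(w\pm w')/2$. This yields the four prescribed correlations. In each of the four sources,
every nonempty proper subproduct of the non-default labels has a conditional mean that changes
sign when one of the sides is negated. All such subproducts therefore have mean zero.

Let the default labels be fresh fair signs. A law on $\{\pm1\}^d$ is determined by the means of
the products of its coordinates, so the sources of all tests have the prescribed distributions.
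So do the source (D0) and the sources $\langle x^Wx^i\rangle=-1/3$. In the target, $X$ and $Y$
are fair signs with correlation $1-2r$, and the other variables are independent fair signs.
This is $Q_r$.
\end{proof}

\subsubsection*{Step 5: the target distribution}

Enlarge the design by Lem.~\ref{lem:calibration}, and let $\PP_t$ be its tuple of sources.
Part (i) of the theorem follows from Lem.~\ref{lem:complete} and
Lem.~\ref{lem:calibration}(a).

For (ii), take any system entailing $\PP_t$, with target distribution $Q$, and fix $\vv$. By
Lem.~\ref{lem:calibration}(b), we may apply Lem.~\ref{lem:sound} to the system frozen at $\vv$.
Thus
\[
r_{\mathbf z}:=\Pr\big[o_0^X[\vv]\ne o_4^Y[\vv]\big]\in S_t .
\]
This number depends on $\vv$ only through $\mathbf z=\vv_{\mathbf Z}$, because $\mathbf Z$
contains the parents of $X$ and $Y$. No variable in $\mathbf Z\setminus\{X\}$ belongs to $H_1$.
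The frozen default labels of these variables are therefore independent of the pair
$(o_0^X[\vv],o_4^Y[\vv])$, and by (D0) they are uniform. Both signs of the pair have mean zero.
By \eqref{eq:freeze},
\[
Q(\mathbf z,\,Y=-v_X)=2^{-|\mathbf Z|}\,r_{\mathbf z},\qquad
Q(\mathbf z,\,Y=v_X)=2^{-|\mathbf Z|}\,(1-r_{\mathbf z}).
\]
This proves (ii).

The risk $Q(Y\ne X)$ is an average of $2^{|\mathbf Z|}$ elements of $S_t$, and $Q_r(Y\ne X)=r$.
This gives the stated bounds. If $S$ has a rational description by non-strict inequalities,
then so does $S'$, and every step above preserves rationality. \qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\textbf{Sufficiency.} Let $\G$ be quasi-Markovian. Prop.~\ref{prop:qm} gives (d). It also shows
that $\T(\PP)$ is a continuous image of a product of polytopes, which gives (e). A multilinear
function on such a product attains its maximum at a tuple of vertices. These vertices are
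rational when $\PP$ is, which gives (f).

Let $\widehat\PP$ be a point of the compact set $\mathcal P_\gamma$ nearest to the empirical
tuple $\PP_n$. For $\PP\in\mathcal P_\gamma$,
\[
\E\|\widehat\PP-\PP\|\le2\,\E\|\PP_n-\PP\|\le2K\sqrt{|\Omega|/n}.
\]
The estimator $q_\psi(\widehat\PP)$ has error at most $L\|\widehat\PP-\PP\|$. A minimizer of
$R_{\widehat\PP}$ has regret at most $2L\|\widehat\PP-\PP\|$. This proves (b) and (c), with the
stated rate.

\textbf{Necessity.} Suppose that $\G$ is not quasi-Markovian. We apply
Thm.~\ref{thm:universal} with $\psi=\one\{Y\ne X\}$. For $S=\{0,1\}$, the identified set is
finite and contains $0$ and $1$, so (e) fails. For $S=\{r\ge0:2r^2=1\}$, (f) fails.

Next take $S=([0,1]\times\{0\})\cup\{(0,1)\}$. Then $q_\psi(\PP_0)=1$ and $q_\psi(\PP_t)=0$ for
$t>0$, so (d) fails. We may assume that an estimator takes values in $[0,1]$. For fixed $n$,
its mean $u(t)$ under $\PP_t$ is a polynomial in $t$. Its expected error is $1-u(0)$ at $t=0$,
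and tends to $u(0)$ as $t\downarrow0$. One of these is at least $1/2$, so (c) fails.

Finally take $S=([0,1]\times\{1/3\})\cup\{(0,1)\}$, the $0$--$1$ loss, and any feature set that
contains $X$. Let $p(h)$ be the fraction of feature values on which $h$ agrees with $X$. The
risk of $h$ under $Q_r$ is $p(h)r+(1-p(h))(1-r)$.
\begin{itemize}[itemsep=0pt]
\item For $t>0$, the classifier $X$ has worst-case risk $1/3$. Using $Q_{1/3}$, the regret of
$h$ is at least $(1-p(h))/3$.
\item For $t=0$, the classifier $-X$ has worst-case risk $1-\min S_0=2/3$. Using $Q_1$, the
regret of $h$ is at least $p(h)-2/3$.
\end{itemize}
Let $\bar p$ be the mean of $p(h)$ for the learner's output under $\PP_0$. By continuity in
$t$, the supremum of its expected regret is at least
$\max\{(1-\bar p)/3,\ \bar p-2/3\}\ge1/12$. So (b) fails. \qed

\subsection{Proof of Corollary~\ref{cor:complexity}}

For quasi-Markovian $\G$, the maximum is attained at vertices of the polytopes
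$\mathcal C_H(\PP)$. A vertex has at most $K|\Omega|+1$ nonzero coordinates, of polynomial bit
length, and each element of $\mathcal R_H$ has polynomial size. These data form a certificate
that can be checked in polynomial time.

For any fixed $\G$, Lem.~\ref{lem:compact} expresses the problem as a polynomial system of
polynomial size. Its unknowns are the latent probabilities and the $0$--$1$ tables of the
mechanisms. So the problem is in $\exists\R$.

For hardness we use the following problem, which is $\exists\R$-complete by \cite{aam22}: given
equations of the forms $x=1$, $x+y=z$ and $xy=1$, decide whether they have a solution with all
unknowns in $[1/2,2]$. Replace the constant $1$ in these equations by a new unknown $\sigma$.
Add the equations
\[
\sigma^2=\sigma,\qquad\tau_1=\tau_2=\tau_3=\tfrac{2\sigma-1}3,\qquad
\tfrac52x-x^2-\sigma=y_x^2\quad\text{for each original unknown }x,
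\]
where the $y_x$ are new. There is always a solution with $\sigma=0$, in which all $x$ and $y_x$
vanish. Since $\frac52x-x^2-1=(x-\frac12)(2-x)$, there is one with $\sigma=1$ exactly when the
instance is solvable. In both cases $\tau\in D$ and $r(\tau)=\sigma$.

Each equation splits into a bounded number of elementary equations. The unknowns in these
solutions, including the intermediate ones, are bounded by an absolute constant. So $M$,
$\Lambda$ and $\varepsilon$ in Appendix~\ref{app:universal} can be absolute constants. For
fixed $\G$, the construction then runs in polynomial time and has linearly many sources. It
realizes $S=\{0,1\}$ if the instance is solvable, and $S=\{0\}$ otherwise. \qed

\subsection{Proof of Corollary~\ref{cor:noise}}

(i) Take $S=\{r\in[0,1]:r^5-4r+2=0\}$, which is nonempty. The polynomial is irreducible by
Eisenstein's criterion and has exactly three real roots. Its Galois group is therefore the
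symmetric group on five letters, and none of its roots is expressible by radicals.

(ii) Take the family for $S=([0,1]\times\{0\})\cup\{(0,1)\}$. The systems that realize the
distributions $Q_r$ are plain. Flipping their outputs with independent noise therefore produces
$\PP_t^\delta$. So this tuple is compatible, and at $t=0$ the worst-case risk is at least
$1-2\delta$.

Put $\eta=2^{-|\mathbf Z|}$. For $\delta=0$, every compatible risk is a multiple of $\eta$, and
at $t=1$ it is $0$. By compactness of $\mathcal J$, the following holds for all small $\delta$.
Every risk compatible with some $\PP_t^\delta$ is within $\eta/4$ of a multiple of $\eta$, and
at $t=1$ it is at most $\eta/4$. These neighborhoods are separated by gaps, so the worst-case
risk cannot be continuous on $[0,1]$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

\textbf{A design on three variables.} Start with $A\leftrightarrow B\leftrightarrow C$, without
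directed edges, and with the design (D0)--(D3). Make one change. Let $o_4$ be a label of $B$,
and replace the three tests $[o_i\cdot o_4=-1/3]$ by the sources
$\langle o_io_4\rangle=-1/3$. Labels of $A$ are now automatically independent of labels of $C$,
so (D4) is not needed. The proof of Lem.~\ref{lem:sound} shows that $\Pr[o_0\ne o_4]\in S_t$ in
every matching system. The construction in Lem.~\ref{lem:complete} attains every $r\in S_t$.

We claim that in this construction every triple of labels of $A,B,C$ has a law with all
probabilities at least some $\kappa\in(0,1/8)$ that depends only on $S$. This includes the
triples that no source uses. There are three cases for the label of $B$.
\begin{itemize}[itemsep=0pt]
\item If it is the default label, the triple is uniform.
\item If it belongs to a test, it is a fresh sign on an event of probability at least $1/3$.
This event is invariant under negating either side, so the triple is uniform given the event.
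All probabilities are at least $1/24$.
\item If it is $o_4$, the label of $C$ is an independent fair sign. The other two are fair
signs with correlation $0$, $-1/3$ or $1-2r$. By compactness of $S$, $r$ is bounded away from
$0$ and $1$.
\end{itemize}

\textbf{The distribution.} Let $I_A,I_B,I_C$ range over the labels of $A,B,C$, and put
$i_A=o_0$ and $i_B=o_4$. Let $I_F$ range over $\{1,2,3,4\}$, and $I_N$ over the pairs $(i,j)$
with $1\le i<j\le4$. The other five variables are binary. Under $P_t$, the five variables $I_V$
are independent and uniform.

Call a value $\iota$ of $(I_A,I_B,I_C)$ \emph{listed} if it is the triple of labels of a source.
That source is unique, and we write $P^\iota$ for its distribution. When $I_N=(i,j)$, let
$\beta$ be $2/3$ if $I_F=i$, $-2/3$ if $I_F=j$, and $0$ otherwise. Given the variables $I_V$,
the probability of $(F,N,A,B,C)=(f,\nu,a,b,c)$ is
\[
\begin{array}{l|cc}
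 & f=1 & f=-1\\ \hline
\iota\text{ listed} & \frac14(1+\beta\nu)\,P^\iota(a,b,c) & \frac14(1-\beta\nu)\cdot\frac18\\[3pt]
\iota\text{ not listed} & \frac12\,\kappa & \frac12\,(\frac18-\kappa)
\end{array}
\]
This defines a positive distribution $P_t$ that is affine in $t$.

\textbf{Every $r\in S_t$ is attained.} Draw the signs of the three-variable construction from
$U_{\{A,B,F\}}$ and $U_{\{B,C,F\}}$. Let $A$ and $C$ output the signs named by $I_A$ and $I_C$.
Let $B$ output the sign named by $I_B$ if $F=1$, and a fresh fair sign otherwise. From
$U_{\{F,N\}}$, draw a uniform frame $(k_i)$ and signs $s_{ij}$ as in
Lem.~\ref{lem:calibration}(a). Let $N=s_{I_N}$.

For listed $\iota$, let $F=k_{I_F}$. The pair $(F,N)$ has zero means and correlation $\beta$,
and the signs output by $A$ and $C$ are independent and fair. This gives the first row.

For other $\iota$, let $\pi_\iota$ be the law of the three named signs, all of which $F$ can
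read. Set $F=1$ with probability $\kappa/\pi_\iota(a,b,c)$ when they equal $(a,b,c)$. Then
$\Pr[F=1,a,b,c]=\kappa$ and $\Pr[F=-1,a,c]=1/4-2\kappa$. Since $N$ is an independent fair sign,
this gives the second row. The causal effect is $\Pr[o_0\ne o_4]=r$.

\textbf{No other value is attained.} Take any SCM over $\G_0$ that entails $P_t$. Associate
with the labels of $A$, $C$ and $B$ the signs obtained by evaluating their mechanisms at these
values of $I_A$, $I_C$ and $I_B$, with $F=1$. The signs of $A$ are independent of those of $C$.
The variables $I_V$ are independent of the three shared latent variables, so conditioning on
them amounts to setting them.

Fix a listed $\iota$. Let $k_i$ be the value of $F$ at $\iota$ and $I_F=i$, and let $s_{ij}$ be
the value of $N$ at $I_N=(i,j)$. The first row gives $\E[s_{ij}(k_i-k_j)]=4/3$, so
$\Pr[k_i\ne k_j]\ge2/3$ for all $i<j$. As in Lem.~\ref{lem:calibration}, exactly two of the
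$k_i$ equal $1$ almost surely. Therefore
\[
2\Pr[\text{the signs named by }\iota\text{ equal }(a,b,c)]
=\sum_{i=1}^4P_t(F=1,a,b,c\mid\iota,I_F=i)=2P^\iota(a,b,c).
\]
The signs thus match the three-variable design. The causal effect equals $\Pr[o_0\ne o_4]$,
which lies in $S_t$. \qed

\subsection{Proof of Proposition~\ref{prop:pointwise}}

Let $\omega(\delta)$ be the largest distance from $Q$ to $\T(\PP)$ over all
$(\PP',Q)\in\mathcal J$ with $\|\PP'-\PP\|_\infty\le\delta$. By Lem.~\ref{lem:compact},
$\omega$ is bounded and semialgebraic, and it tends to $\omega(0)=0$ as $\delta\downarrow0$. A
semialgebraic function of one variable is piecewise continuous, so $\omega$ is continuous on
some interval $[0,\delta_0]$. The \L{}ojasiewicz inequality \cite[Cor.~2.6.7]{bcr98} states
that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and
$f^{-1}(0)\subseteq g^{-1}(0)$, then some positive integer power of $|g|$ is at most a constant
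times $|f|$. Together with boundedness, this gives $c,\alpha>0$ such that
$\omega(2\delta)\le c\,\delta^\alpha$ for all $\delta\ge0$.

By Hoeffding's inequality, $\|\PP_n-\PP\|_\infty\le\delta_n$ with probability at least
$1-2K|\Omega|/n^2$. On this event $\T(\PP)\subseteq\T_n$, and every point of $\T_n$ is within
$\omega(2\delta_n)$ of $\T(\PP)$. This gives both inequalities. Applying them to the loss of
each classifier gives the regret bound. \qed

\section{Limitations}

Thm.~\ref{thm:dichotomy} classifies causal diagrams by quantifying over all pairwise
discrepancy sets. A particular selection diagram over a diagram with overlapping confounders
can still be well behaved, for instance when the query is point-transportable. We do not
classify individual selection diagrams. Nor do we classify causal diagrams when only
source--target invariances may be declared, although Thm.~\ref{thm:single} shows that
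universality occurs there too. The lower bounds are worst-case statements. They use many
sources or large alphabets, and they do not say how often such instances arise in applications.
Finally, the constant in the rate $O(n^{-1/2})$ depends on the selection diagram and on
$\gamma$, and we have not tried to bound it.

\end{document}
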